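# Resistant Reduced Forms in Instrumental Variable Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical weak instrument robust tests use one reduced form for every hypothesized coefficient, and they need no model for the first stage. We ask whether a reduced form that resists outliers can do the same. It cannot: with an unrestricted first stage, $m$ statistics with bounded influence have local power against at most $m$ hypothesized values. We then determine the precision that the best $m$ statistics attain under a contamination proportion $t$, with one binary instrument. For Gaussian errors we find the smallest detectable departure from the null with its exact constant. It is asymptotic to $t\sqrt{2\log(1/t)}/(m-1)$ for fixed even $m$, and order $t$ requires $m\gtrsim\sqrt{\log(1/t)}$. For Student errors with $\nu$ degrees of freedom it has order $t\max\{1,(tm^{\nu+1})^{-1/\nu}\}$. The bounds are attained by reporting $m$ trimmed Anderson–Rubin moments and interpolating between them.

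*Keywords:* First-stage heterogeneity; Gross-error model; Influence function; Reduced form; Weak instrument.

## 1 Introduction

Inference in the linear instrumental variable (IV) model usually passes through the reduced form. The outcome and the endogenous regressor are regressed on the instruments, giving coefficients $\delta$ and $\Pi$, and a value $\beta_0$ is tested through the restriction $\delta=\Pi\beta_0$. The Anderson and Rubin (1949) (AR) test, the K test of Kleibergen (2002) and the conditional likelihood ratio (CLR) test of Moreira (2003) all work in this way. Two regressions serve for every $\beta_0$. Moreover, least squares (LS) is linear, so the restriction holds however the regressor responds to the instruments (Dufour and Taamouti, 2007; Andrews, Stock and Sun, 2019).

LS is sensitive to outliers. Klooster and Zhelonkin (2024a) therefore estimate $\delta$ and $\Pi$ by M-estimators with bounded influence, and obtain robust versions of the three tests, called RAR, RK and RCLR. Their theory assumes that these estimators are Fisher consistent. This holds when the first stage is linear with symmetric errors independent of the instruments. In applications, however, an instrument often moves some units much more than others.

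Other robust tests avoid the reduced form. They transform the residual $y-\beta_0x$ afresh for each $\beta_0$, using ranks (Imbens and Rosenbaum, 2005; Andrews and Soares, 2007), quantiles (Chernozhukov and Hansen, 2008) or bounded scores (Klooster and Zhelonkin, 2024b). A confidence set then requires access to the individual data.

In this article, we ask whether this recomputation is necessary. Can a fixed list of resistant statistics replace the reduced form when the first stage is unrestricted? If not, how does the loss depend on the length of the list?

We first show that $m$ resistant statistics have at most $m$ degrees of freedom to distribute over *all* hypothesized values. The equation-by-equation estimators spend them on $\beta_0=0$ and $\beta_0=\infty$, and the resulting tests have asymptotic size one at every other value. We then quantify the loss in the gross-error model of Huber (1964), over all systems of $m$ estimating equations. We obtain the exact asymptotic constant for Gaussian errors and the exact order, jointly in $m$ and the contamination proportion, for Student errors. Both optima are attained by tests with finite-sample validity.

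It is known that particular two-stage estimators other than 2SLS depend on a correct first stage (Vansteelandt and Didelez, 2018). Our lower bounds cover every choice of statistics, and we know of no earlier bound of this kind. They concern a constant structural effect, and so differ from the failures under effect heterogeneity studied by Vestre (2026) and Ding and Yap (2026).

Several tools are borrowed. Local paths from an unidentified distribution follow Kaji (2021). The linear independence of ridge functions is classical (Pinkus, 2015). Functions with vanishing projections and interpolation from equally spaced directions come from tomography (Logan, 1975; Logan and Shepp, 1975; Louis, 1981). Moment matching by duality is used as in Cai and Low (2011). Diakonikolas, Kane and Stewart (2017) use moment matching, and polynomials of degree $\sqrt{\log(1/t)}$, to study the computational cost of robust estimation in high dimensions. Here the data are bivariate and the statistics are arbitrary. Polynomials arise because an unrestricted first stage can conceal everything else.

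Section 2 states the model. Section 3 contains the results, Section 4 gives two examples and Section 5 concludes. All proofs are in the Appendix.

## 2 Instrumental Variables Model

We observe i.i.d. copies of $d=(y,x,z)$, with scalar $y$ and $x$ and a $k\times1$ vector of instruments $z$. We assume
$$y=\beta x+u,\qquad u\text{ independent of }z, \tag{1}$$
and impose no equation on $x$. There are no control variables. Independence is stronger than zero correlation, so our negative results also apply under the weaker assumption.

Write $e=(y,x)^\top$. We index the hypothesis $\beta=\beta_0$ by the angle $\vartheta$, taken modulo $\pi$, with $\beta_0=\tan\vartheta$. Define
$$a_\vartheta=(\cos\vartheta,-\sin\vartheta)^\top,\qquad u_\vartheta=a_\vartheta^\top e .$$
The null hypothesis $H_\vartheta$ states that $u_\vartheta$ is independent of $z$. The angle $\pi/2$, or $\beta_0=\infty$, states that $x$ is independent of $z$. The empirical distribution is $F_n$, and $\varphi$ and $\Phi$ are the standard normal density and distribution function.

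## 3 Robust Inference

### 3.1 Influence Functions and Degrees of Freedom

Let $F_0$ be a distribution under which $e$ is independent of $z$ and has a continuous positive density on $\mathbb R^2$. Expectations in this subsection refer to $F_0$. Weak instruments are represented by
$$dF_{n,s}=(1+s/\sqrt n)\,dF_0,\qquad s\in\mathcal S=\{s\text{ bounded}: E(s\mid e)=E(s\mid z)=0\}.$$
These distributions have the same marginals for $e$ and $z$ as $F_0$. They satisfy $H_\vartheta$ exactly when $s$ belongs to
$$\mathcal S_\vartheta=\{s\in\mathcal S:E(s\mid u_\vartheta,z)=0\}.$$

Consider a statistic $T_n\in\mathbb R^m$ that satisfies, under $F_0$,
$$\sqrt n(T_n-T_0)=n^{-1/2}\sum_{i=1}^n \mathrm{IF}(d_i)+o_p(1),$$
where the influence function has mean zero and finite covariance matrix $\Sigma$. We call $T_n$ *resistant* if $\|\mathrm{IF}(e,z)\|\le C(z)$ with $EC(z)<\infty$. Only outliers in $y$ and $x$ need to be controlled.

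A test is *based on* $T_n$ if, under $F_0$, it equals $\zeta\{\sqrt n(T_n-T_0)\}+o_p(1)$ for a function $\zeta$ into $[0,1]$ that is continuous $\mathcal N(0,\Sigma)$-almost everywhere. This allows estimated covariance matrices and conditional critical values.

By Le Cam's third lemma, the limit of $\sqrt n(T_n-T_0)$ under $F_{n,s}$ is $\mathcal N\{E(\mathrm{IF}\,s),\Sigma\}$. The number of restrictions that $H_\vartheta$ places on the limiting mean is
$$\mathrm{df}(\vartheta)=\dim\{E(\mathrm{IF}\,s):s\in\mathcal S\}-\dim\{E(\mathrm{IF}\,s):s\in\mathcal S_\vartheta\}.$$
For the LS reduced form, $m=2k$ and $\mathrm{df}(\vartheta)=k$ at every angle.

**Proposition 1.** *If $T_n\in\mathbb R^m$ is resistant, then*
$$\sum_{\vartheta\in[0,\pi)}\mathrm{df}(\vartheta)\le m .$$
*If $\mathrm{df}(\vartheta)=0$, then a test based on $T_n$ with limiting rejection probability at most $\alpha$ on $\mathcal S_\vartheta$ has limiting power at most $\alpha$ on all of $\mathcal S$.*

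The bound is attained by averaging bounded functions of $m$ different residuals against a centered instrument. We next apply it to reduced forms.

**Proposition 2.** *Let $T_n=(\hat\delta^\top,\hat\Pi^\top)^\top\in\mathbb R^{2k}$ and $T_0=0$.*

*(i) Suppose that, for three distinct finite values $\beta_0=\tan\vartheta$, the limiting mean of $\sqrt n(\hat\delta-\hat\Pi\beta_0)$ is zero on $\mathcal S_\vartheta$. Then the influence functions of $\hat\delta$ and $\hat\Pi$ are $\omega(z)y$ and $\omega(z)x$ for a common vector $\omega(z)$, up to additive functions of $z$ alone and of $e$ alone. If $T_n$ is also resistant, its limiting mean is zero on all of $\mathcal S$.*

*(ii) Suppose that $T_n$ is resistant, that its limiting means fill $\mathbb R^{2k}$, and that the influence functions of $\hat\delta$ and $\hat\Pi$ depend only on $(y,z)$ and $(x,z)$, respectively. Then, for every finite $\beta_0\neq0$, the supremum over $\mathcal S_\vartheta$ of the limiting rejection probability of each of the RAR, RK and RCLR tests is one.*

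Part (i) characterizes weighted LS, and it covers joint as well as separate estimation of the two equations. Part (ii) covers the Huber and Mallows estimators fitted equation by equation. It does not contradict the limit theory of Klooster and Zhelonkin (2024a). It shows that their Fisher consistency condition is a substantive restriction on the first stage.

### 3.2 Gross Errors

Exact validity at every angle is impossible, but a small error may be harmless when the data are contaminated anyway. We now measure the loss against the contamination proportion $t\in(0,1/4]$.

From here on, $z=\pm1$ with equal probabilities. Let $f$ be the standard bivariate normal density, or the spherical bivariate Student density with $\nu>1$ degrees of freedom. The central model $F_\mu$ gives $e$ the conditional density $f(e-z\mu)$, where $\mu=\Pi(\beta,1)^\top$ and $\|\mu\|\le1$. Its distance from $H_\vartheta$ is
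$$\Delta(\vartheta)=|a_\vartheta^\top\mu|=\frac{|\Pi(\beta-\beta_0)|}{\sqrt{1+\beta_0^2}} .$$

The contaminated null $\mathcal F_t(\vartheta)$ consists of all distributions $(1-t)F+tG$ with $G$ arbitrary. Under $F$, the instrument is balanced, $H_\vartheta$ holds, and the conditional densities of $e$ are at most
$$\bar f(e)=2\sup_{\|v\|\le1}f(e-v).$$
Thus the uncontaminated observations have the tails of the central model, and their first stage is otherwise free.

A *summary of size $m$* is a vector $\int\Psi\,dF$, where $\Psi$ takes values in $\mathbb R^m$ and is integrable under $F_\mu$. It *excludes* $\vartheta$ if no $F'\in\mathcal F_t(\vartheta)$ satisfies
$$\int\Psi\,dF'=\int\Psi\,dF_\mu .$$
In the lower bounds, $\Psi$ may be unbounded and may depend on $t$ and $\mu$. They therefore cover every M-estimator with $m$ components, including nuisance parameters: take its score at the parameter value belonging to $F_\mu$. If $\vartheta$ is not excluded, that value also solves the estimating equations under a contaminated null distribution.

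As a benchmark, the entire distribution excludes $\vartheta$ for Gaussian errors exactly when
$$\Delta(\vartheta)>\Phi^{-1}\{(1+t)/2\}\sim t\sqrt{\pi/2}, \tag{2}$$
which is the familiar minimax bias of Huber (1964) to first order. For Student errors the benchmark also has order $t$.

### 3.3 An Interpolated Reduced Form

Let $m$ be even and $R>0$. Let $p$ be an odd polynomial of degree at most $m-1$ with $|p|\le1$ on $[-R,R]$. Define
$$g(F,\vartheta)=\int z\,p(u_\vartheta)\,1\{\|e\|\le R\}\,dF .$$
The integrand is bounded by one. The *interpolated reduced form* consists of the $m$ numbers $g(F,j\pi/m)$, $j=0,\dots,m-1$. For $m=2$, it is a trimmed version of $(\delta,\Pi)$, up to scale and sign. Put
$$b=t+\int|p(u_\vartheta)|\,1\{|u_\vartheta|\le R<\|e\|\}\,\bar f(e)\,de,$$
which does not depend on $\vartheta$.

**Lemma 1.** *For every $F$ and $\vartheta$,*
$$g(F,\vartheta)=\sum_{j=0}^{m-1}\frac{\sin(m\vartheta-j\pi)}{m\sin(\vartheta-j\pi/m)}\;g(F,j\pi/m). \tag{3}$$
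*The test that rejects when $|g(F_n,\vartheta)|>b+\sqrt{2\log(2/\alpha)/n}$ has level $\alpha$ over $\mathcal F_t(\vartheta)$ for every $n$. If $|g(F_\mu,\vartheta)|>b$, the summary excludes $\vartheta$ and the test is consistent against $F_\mu$.*

The whole confidence set can therefore be computed from $m$ published numbers.

### 3.4 Gaussian Errors

The optimal precision is governed by the function
$$B(\lambda)=\sup_\psi\int u\,\psi(u)\varphi(u)\,du .$$
The supremum runs over entire functions of exponential type at most $\lambda$ that map $\mathbb R$ into $[-1,1]$.

**Lemma 2.** *The function $B$ is continuous and nondecreasing. It satisfies $B(\lambda)<\sqrt{2/\pi}$ and tends to $\sqrt{2/\pi}$ as $\lambda\to\infty$. For $0<\lambda\le4/5$,*
$$B(\lambda)=\lambda e^{-\lambda^2/2},$$
*and the supremum is attained by $\psi(u)=\sin(\lambda u)$.*

**Proposition 3.** *Let $f$ be Gaussian, let $L=\sqrt{2\log(1/t)}$, and let $J$ be the largest odd integer not exceeding $m-1$. Define*
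$$\Delta^*=\frac{t}{B(J/L)} .$$
*For each $\varepsilon\in(0,1)$, the following hold for all sufficiently small $t$ and all $m\ge2$.*

*(i) For every $\|\mu\|\le1$ and every summary of size $m$, the excluded angles with $\Delta(\vartheta)\le(1-\varepsilon)\Delta^*$ lie in a set of Lebesgue measure at most $\exp(-\sqrt L/2)$.*

*(ii) There is an interpolated reduced form of size at most $m$, not depending on $\mu$, such that $|g(F_\mu,\vartheta)|>b$ whenever $\|\mu\|\le\sqrt t$ and $\Delta(\vartheta)\ge(1+\varepsilon)\Delta^*$.*

An exceptional set in (i) is unavoidable, because one statistic tailored to one angle attains (2) at that angle. The proposition describes three regimes.

- If $m=o(L)$, then $\Delta^*\sim tL/J$. The best pair of statistics loses a factor of order $\sqrt{\log(1/t)}$.
- If $J/L\to\lambda\in(0,\infty)$, then $\Delta^*\sim t/B(\lambda)$. For $\lambda=1/4$, $1/2$ and $3/4$, the constants are $4.13$, $2.27$ and $1.77$.
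- The full-data constant $\sqrt{\pi/2}\approx1.25$ is reached if and only if $m/L\to\infty$.

In particular, suppose that $t\ll\|\mu\|\ll tL/m$. The entire distribution then confines $\vartheta$ to an arc of vanishing length. Every summary of size $m$ excludes only a vanishing fraction of the angles.

### 3.5 Heavy-Tailed Errors

With heavy tails the loss is polynomial.

**Proposition 4.** *Let $f$ be the Student density with $\nu>1$ degrees of freedom, and define*
$$\Delta^*=t\max\{1,(tm^{\nu+1})^{-1/\nu}\}.$$
*For each $\varepsilon\in(0,1)$, there are constants $c=c(\nu,\varepsilon)>0$ and $C=C(\nu)$ such that the following hold for all $t\le1/4$, $m\ge2$ and $\|\mu\|\le1$.*

*(i) For every summary of size $m$, the excluded angles with $\Delta(\vartheta)\le c\Delta^*$ lie in a set of Lebesgue measure at most $\varepsilon$.*

*(ii) There is an interpolated reduced form of size at most $m$, not depending on $\mu$, such that $|g(F_\mu,\vartheta)|>b$ whenever $\Delta(\vartheta)\ge C\Delta^*$.*

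The full-data order $t$ thus requires, and is achieved with, $m\asymp t^{-1/(\nu+1)}$ statistics. For $\nu=3$, any fixed number of statistics gives order $t^{2/3}$ at best, and order $t$ takes about $t^{-1/4}$ of them.

*Remark.* For fixed $m$, the orders $t\sqrt{\log(1/t)}$ and $t^{1-1/\nu}$ are those for estimating a contaminated mean when only its tails are restricted (Lugosi and Mendelson, 2021). A summary of fixed size therefore gains nothing in order from assuming independence in (1) rather than zero correlation.

## 4 Examples

**Example 1** (Heterogeneous first stage). Let $(u,v)$ be centered, nondegenerate bivariate normal and independent of $z=\pm1$. Let $x=v+\Pi_0z\tau(v)$, with $\tau\ge0$ bounded. Fit both equations with Huber's score, with cutoff $c$ and scales $\sigma_x=\mathrm{sd}(v)$ and $\sigma_y=\mathrm{sd}(u+\beta v)$. Differentiating the population estimating equations at $\Pi_0=0$ gives
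$$\Pi(F)=\Pi_0\,E\{\tau(v)\mid |v|\le c\sigma_x\}+o(\Pi_0),$$
$$\delta(F)=\beta\,\Pi_0\,E\{\tau(v)\mid |u+\beta v|\le c\sigma_y\}+o(\Pi_0).$$
The two regressions average the first-stage effect over different groups. Suppose that the instrument moves only units with $v<-c\sigma_x$, much as a compulsory schooling law moves only those with little schooling. For $\beta\ne0$, the ratio $\delta(F)/\Pi(F)$ then diverges as $\Pi_0\to0$. The instrument is valid and monotone, and there is no contamination.

**Example 2** (Binary regressor). Continuity of $x$ matters in Proposition 1. For $x\in\{0,1\}$ and $\lambda>0$, put
$$\tilde y=\sin(\lambda y),\qquad \tilde x=(2x-1)\cos(\lambda y).$$
The addition formula gives
$$\sin\{\lambda(u+\beta/2)\}=\tilde y\cos(\lambda\beta/2)-\tilde x\sin(\lambda\beta/2).$$
The left side is independent of $z$. For $|\beta|<\pi/\lambda$, the LS slopes of the bounded variables $\tilde y$ and $\tilde x$ on $z$, with intercepts, therefore satisfy
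$$\tilde\delta=\tilde\Pi\tan(\lambda\beta/2)$$
for every first stage. A binary regressor thus admits an exact resistant reduced form. It can determine $\beta$ only modulo $2\pi/\lambda$.

## 5 Conclusion

We showed that, with a continuous regressor, no finite list of resistant statistics retains the validity that the LS reduced form has under an arbitrary first stage. A researcher can restrict the first stage, recompute a robust statistic for each hypothesized value, or report a longer reduced form. For the last option we found the optimal precision at every length, and a construction that attains it. Propositions 1 and 2 allow any number of instruments. Propositions 3 and 4 treat one balanced binary instrument and standardized errors, and we have not determined their counterparts with several instruments or control variables.

## Appendix

### Proof of Proposition 1

For square-integrable $h$, let $h^\circ=h-E(h\mid e)-E(h\mid z)+Eh$. This is the orthogonal projection onto
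$$\mathcal I=\{h:E(h\mid e)=E(h\mid z)=0\}.$$
Let $P_\vartheta h=E(h\mid u_\vartheta,z)$. If $h\in\mathcal I$, independence of $e$ and $z$ gives $E(P_\vartheta h\mid e)=E(h\mid u_\vartheta)=0$. Hence $P_\vartheta$ maps $\mathcal I$ into itself. Both projections preserve boundedness. It follows that $\mathcal S$ is dense in $\mathcal I$, and that $\mathcal S_\vartheta$ is dense in the kernel of $P_\vartheta$ within $\mathcal I$. Therefore,
$$h\in\mathcal I\text{ is orthogonal to }\mathcal S_\vartheta\iff h\text{ is a function of }(u_\vartheta,z). \tag{4}$$

Let $V$ be the span of the components of $\mathrm{IF}^\circ$, and let $V_\vartheta$ consist of its elements that are functions of $(u_\vartheta,z)$. A vector $c$ annihilates all limiting means if and only if $c^\top\mathrm{IF}^\circ=0$. By (4), it annihilates the null limiting means if and only if $c^\top\mathrm{IF}^\circ\in V_\vartheta$. Thus $\mathrm{df}(\vartheta)=\dim V_\vartheta$.

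Suppose that $\sum_{j=1}^Nh_j(u_{\vartheta_j},z)=0$, where the angles are distinct and the $h_j$ are square-integrable. For almost every $z$, this is an identity between locally integrable functions of $e$. Differentiate it, in the sense of distributions, once along the level lines of each $u_{\vartheta_i}$ with $i\ne j$. This removes every term except the $j$th and shows that
$$h_j(\cdot,z)\text{ is a polynomial of degree at most }N-2. \tag{5}$$
If $T_n$ is resistant and $h_j\in V_{\vartheta_j}$, this polynomial is bounded, and hence constant. The constant is zero because $E(h_j\mid z)=0$. So the spaces $V_\vartheta$ form a direct sum within $V$, and $\dim V\le m$.

Finally, $E(\mathrm{IF}\,s)$ lies in the range of $\Sigma$, so all the limiting normal laws are equivalent. By contiguity, the limiting rejection probability is $\int\zeta\,d\mathcal N\{E(\mathrm{IF}\,s),\Sigma\}$. If $\mathrm{df}(\vartheta)=0$, each such mean is also attained on $\mathcal S_\vartheta$. ∎

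### Proof of Proposition 2

(i) Call the three values $\beta_1,\beta_2,\beta_3$. By (4),
$$\mathrm{IF}^\circ_\delta-\beta_j\mathrm{IF}^\circ_\Pi=h_j(y-\beta_jx,z).$$
The solutions of $\sum c_j=\sum c_j\beta_j=0$ form a line, spanned by a vector with no zero entry. For that vector, $\sum c_jh_j=0$. By (5), each $h_j$ is affine in its first argument, with slope $\omega_j(z)$, say. The coefficients of $y$ and $x$ give $\sum c_j\omega_j=\sum c_j\beta_j\omega_j=0$, so the three slopes are equal. Solving for $\mathrm{IF}^\circ_\delta$ and $\mathrm{IF}^\circ_\Pi$ gives the stated form. Resistance forces $\omega=0$. Then $\mathrm{IF}^\circ$ depends only on $z$, and so vanishes.

(ii) Here $\dim V=2k$, so $\Sigma$ is nonsingular, and $\dim V_0$ and $\dim V_{\pi/2}$ are each at least $k$. By Proposition 1, $\mathrm{df}(\vartheta)=0$ at every other angle. The null limiting means therefore fill $\mathbb R^{2k}$.

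The three tests use $\hat g=\hat\delta-\hat\Pi\beta_0$ and the residual $\hat D$ from the asymptotic regression of $\hat\Pi$ on $\hat g$. In particular,
$$RK=\frac{(\hat g^\top\hat D)^2}{\hat D^\top\Omega\hat D},$$
with $\Omega$ the asymptotic covariance matrix of $\hat g$. The map $T_n\mapsto(\hat g,\hat D)$ is invertible. We can thus give $\sqrt n\hat g$ and $\sqrt n\hat D$ the same, arbitrarily long, limiting mean under the null. The limit of $nRK$ then exceeds any constant with probability arbitrarily close to one. The claim follows because $RK\le RCLR\le RAR$ and all critical values are at most $\chi^2_{k,1-\alpha}$. ∎

### Proof of Lemma 1

For fixed $e$, the function $\vartheta\mapsto p(u_\vartheta)$ is a combination of $\exp(il\vartheta)$ with $l$ odd and $|l|<m$. The sum of these $m$ exponentials is $\sin(m\vartheta)/\sin\vartheta$, and they are orthogonal on the grid $j\pi/m$. This proves (3).

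Under an uncontaminated null distribution, $z\,p(u_\vartheta)1\{|u_\vartheta|\le R\}$ has mean zero. Replacing the indicator by $1\{\|e\|\le R\}$ changes the mean by at most $b-t$, and contamination adds at most $t$. So $|g(F',\vartheta)|\le b$ on $\mathcal F_t(\vartheta)$. Hoeffding's inequality and the law of large numbers give the remaining claims. ∎

### Proof of Lemma 2

We use the classical bound $|\psi(w)|\le\exp(\lambda|\operatorname{Im}w|)$ for the functions in the definition of $B(\lambda)$ (Boas, 1954). By Montel's theorem the supremum is attained. A continuous function cannot equal $\operatorname{sgn}u$ almost everywhere, so $B(\lambda)<\int|u|\varphi=\sqrt{2/\pi}$. The Fejér means of $\operatorname{sgn}u$ show that this bound is approached as $\lambda\to\infty$.

Monotonicity is clear. Replacing $\psi(u)$ by $\psi(cu)$ multiplies the type by $c$. It changes the objective by at most $\|c^{-2}u\varphi(u/c)-u\varphi(u)\|_1$, which tends to zero as $c\to1$. This proves continuity.

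For the formula we use the method of Sz.-Nagy (1938). Let
$$\kappa(\xi)=\int u\sin(\xi u)\varphi(u)\,du=\xi e^{-\xi^2/2},\qquad w_j=(j+\tfrac12)\pi/\lambda .$$
Extend $\kappa$ from $[-\lambda,\lambda]$ by reflection in the endpoints. The extension is continuous and piecewise smooth, so on $[-\lambda,\lambda]$ we have the absolutely convergent series
$$\kappa(\xi)=\sum_{j\ge0}c_j\sin(w_j\xi),\qquad c_j=\frac2\lambda\int_0^\lambda\kappa(\xi)\sin(w_j\xi)\,d\xi .$$
Clearly $c_0>0$. Four integrations by parts give
$$\frac\lambda2w_j^2c_j=(-1)^j\kappa'(\lambda)-w_j^{-2}\Big\{(-1)^j\kappa'''(\lambda)-\int_0^\lambda\kappa''''(\xi)\sin(w_j\xi)\,d\xi\Big\}.$$
On $[0,4/5]$ we have $\kappa'>1/4$, and $\kappa'''$ increases from $-3$ to a value below $1/3$. The term in braces is thus at most $4$ in absolute value, while $w_j^2>34$ for $j\ge1$. Hence $(-1)^jc_j>0$ for all $j$. Setting $\xi=\lambda$ in the series gives $\sum|c_j|=\kappa(\lambda)$.

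The measure $u\varphi(u)\,du$ and the measure with masses $\pm c_j/2$ at $\pm w_j$ have the same Fourier transform on $[-\lambda,\lambda]$. By the Paley–Wiener theorem, they give the same integral to
$$\psi\{(1-\epsilon)u\}\,\frac{\sin(\epsilon\lambda u)}{\epsilon\lambda u},$$
which is square-integrable and of type at most $\lambda$. Letting $\epsilon\to0$ yields $\int u\psi\varphi\le\sum|c_j|=\kappa(\lambda)$. The function $\sin(\lambda u)$ gives equality. ∎

### Two Auxiliary Lemmas

Let $B_J(\ell)$ be the maximum of $\int_{-\ell}^{\ell}u\,p(u)\varphi(u)\,du$ over polynomials of degree at most $J$ with $|p|\le1$ on $[-\ell,\ell]$. Passing to the odd part shows that $p$ may be taken odd.

**Lemma 3.** *As $\ell\to\infty$, $B_J(\ell)/B(J/\ell)\to1$ uniformly over odd $J$.*

*Proof.* It suffices to consider sequences with $J/\ell\to\lambda\in[0,\infty]$. We use three classical estimates of Bernstein (DeVore and Lorentz, 1993), each stated where it is applied.

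Suppose that $\lambda=0$. The inequality $|p'(u)|\le J(\ell^2-u^2)^{-1/2}$ gives $|p(u)|\le J\arcsin(|u|/\ell)$ for odd $p$. The signed Chebyshev polynomial $p(u)=\sin\{J\arcsin(u/\ell)\}$ is admissible. Dominated convergence in both bounds gives $B_J(\ell)\sim J/\ell\sim B(J/\ell)$.

Suppose that $\lambda>0$, and take $\psi$ admissible for $B(\lambda')$ with $\lambda'<\lambda$. On the ellipse with foci $\pm\ell$ and minor semi-axis $\ell\sinh\theta$, we have $|\psi|\le\exp(\lambda'\ell\sinh\theta)$. Its Chebyshev approximation of degree $J$ on $[-\ell,\ell]$ therefore has error at most
$$2\exp(\lambda'\ell\sinh\theta-J\theta)/(\exp\theta-1).$$
This tends to zero for small fixed $\theta>0$. Hence $\liminf B_J(\ell)\ge B(\lambda')$. If $\lambda=\infty$, the bound $B_J(\ell)\le\sqrt{2/\pi}$ completes the proof.

If $0<\lambda<\infty$, admissible polynomials satisfy
$$|p(w)|\le\big|w/\ell+\sqrt{w^2/\ell^2-1}\big|^J$$
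for complex $w$, with the branch of modulus at least one. The right side converges locally uniformly to $\exp(\lambda|\operatorname{Im}w|)$. Every sequence of maximizers thus has a subsequence converging to a function admissible for $B(\lambda)$. Dominated convergence gives $\limsup B_J(\ell)\le B(\lambda)$, and continuity of $B$ finishes the proof. ∎

For integrable $h$ on $\mathbb R^2$, let $M_\vartheta h$ be its marginal in $u_\vartheta$, obtained by integrating along the level lines. Let $f_1$ be the marginal of $f$, and put
$$\sigma_\vartheta=a_\vartheta^\top\mu,\qquad q_\vartheta(u)=\tfrac12\{f_1(u-\sigma_\vartheta)-f_1(u+\sigma_\vartheta)\}.$$

**Lemma 4.** *Let $\vartheta_0,\dots,\vartheta_m$ be angles. Suppose that there are functions $h_0,\dots,h_m$ with*

- *(A) $M_{\vartheta_i}h_j=0$ for $i\ne j$;*
- *(B) $\|q_{\vartheta_j}+M_{\vartheta_j}h_j\|_1\le t$ for every $j$;*
- *(C) $\sum_j|h_j(e)|\le\frac12\min\{f(e-\mu),f(e+\mu)\}$.*

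*Then no summary of size $m$ excludes all of these angles.*

*Proof.* The $m+1$ vectors $\int\{\Psi(e,1)-\Psi(e,-1)\}h_i(e)\,de$ exist by (C) and lie in $\mathbb R^m$. They satisfy a linear relation with coefficients $c_i$, which we normalize so that $c_j=1=\max_i|c_i|$ for some $j$. Put $h=\sum_ic_ih_i$.

Let $F'$ have a balanced instrument and conditional densities
$$f_z'(e)=f(e-z\mu)+zh(e).$$
These are positive by (C), and $\int h=0$ by (A). By construction, $\int\Psi\,dF'=\int\Psi\,dF_\mu$.

Let $n_z=M_{\vartheta_j}f_z'$ and $n_*=\min(n_1,n_{-1})$. By (A), $(n_1-n_{-1})/2=q_{\vartheta_j}+M_{\vartheta_j}h_j$. Hence (B) gives $\int n_*\ge1-t$. Define $F$, with a balanced instrument, by the conditional densities
$$f_z'(e)\,\frac{n_*(u_{\vartheta_j})}{n_z(u_{\vartheta_j})\int n_*}.$$
Under $F$, the residual $u_{\vartheta_j}$ has the same density for both values of $z$. Moreover, $F\le F'/(1-t)$, so $F'=(1-t)F+tG$ for a distribution $G$. The conditional densities of $F$ are at most $\frac43\cdot\frac32f(e-z\mu)\le\bar f(e)$. Thus $F'\in\mathcal F_t(\vartheta_j)$. ∎

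With $h=0$, the last paragraph shows that $F_\mu\in\mathcal F_t(\vartheta)$ whenever $\|q_\vartheta\|_1\le t$. Conversely, membership requires the two conditional laws of $u_\vartheta$ to share mass $1-t$. For Gaussian errors $\|q_\vartheta\|_1=2\Phi\{\Delta(\vartheta)\}-1$, which proves (2).

Call angles *$\gamma$-separated* if $|\sin(\vartheta_i-\vartheta_j)|\ge\gamma$ for $i\ne j$. Suppose that (A)–(C) can be met for any $m+1$ such angles in a set $\Theta$. A maximal $\gamma$-separated collection of excluded angles in $\Theta$ then has at most $m$ elements. Consequently,
$$\text{the excluded angles in }\Theta\text{ lie in a set of measure at most }\pi m\gamma. \tag{6}$$

### Proof of Proposition 3

It suffices to consider sequences with $t\to0$ and $J/L\to\lambda\in[0,\infty]$. By Lemma 2, $B(J/L)\ge1/(2L)$ for small $t$. Also, $\log B(\exp v)$ is uniformly continuous in $v$. Taylor's formula gives
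$$\|q_\vartheta-\sigma_\vartheta\,u\varphi(u)\|_1=O\{\Delta(\vartheta)^2\}. \tag{7}$$

**(i)** Let $\Theta=\{\vartheta:\Delta(\vartheta)\le(1-\varepsilon)\Delta^*\}$. If $\lambda=\infty$, then eventually $\|q_\vartheta\|_1\le\sqrt{2/\pi}\,\Delta(\vartheta)\le t$ on $\Theta$, and no angle in $\Theta$ is excluded. We may therefore assume that $m=O(L)$.

Choose $\varepsilon'\in(0,1)$ such that $B\{v/(1-\varepsilon')\}\le(1+\varepsilon/2)B(v)$ for all $v>0$. Put $\ell=(1-\varepsilon')L$ and $\gamma=\exp(-\sqrt L)$. Take $\gamma$-separated angles $\vartheta_0,\dots,\vartheta_m$ in $\Theta$.

We first construct the marginals. Let $q_0(u)=u\varphi(u)1\{|u|\le\ell\}$. By the Hahn–Banach and Riesz theorems, there is a signed measure $Q$ on $[-\ell,\ell]$ that has the same moments as $q_0$ up to order $m-1$ and has total variation $B_{m-1}(\ell)=B_J(\ell)$.

Let $r$ be the convolution of $Q-q_0$ with the triangular density on $[-L^{-2},L^{-2}]$. Then $r$ is continuous, is supported in $[-A,A]$ with $A=\ell+1$, and satisfies $|r|\le2L^2$. Its moments up to order $m-1$ vanish. Truncation and smoothing change $u\varphi(u)$ by $O(L^{-2})$ in $L^1$. On $\Theta$ we have $\Delta(\vartheta)\le2Lt$, so (7) and Lemma 3 give
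$$\|q_\vartheta+\sigma_\vartheta r\|_1\le\Delta(\vartheta)\{B_J(\ell)+O(L^{-2})\}\le(1-\varepsilon)\{1+\varepsilon/2+o(1)\}\,t\le t. \tag{8}$$

We now lift $r$ to the plane. Because its moments vanish, $r$ has an $m$-fold primitive $U$ supported in $[-A,A]$, and
$$|U^{(m-l)}|\le2L^2(2A)^l,\qquad 0\le l\le m .$$
Let $N=m+2$, and let $w$ be the density of a sum of $N$ independent uniform variables on $[-1/N,1/N]$. Then $w$ is $m$ times continuously differentiable and supported in $[-1,1]$, with $|w^{(l)}|\le N^{l+1}$ for $l\le m$.

Fix $j$ and use orthonormal coordinates $(u,v)$ with $u=u_{\vartheta_j}$. For $i\neq j$, the level lines of $u_{\vartheta_i}$ have direction $(1,c_i)$ with $|c_i|\le1/\gamma$. Define
$$h_j=\sigma_{\vartheta_j}\prod_{i\ne j}(\partial_u+c_i\partial_v)\,\{U(u)w(v)\}.$$
This is the derivative of a compactly supported function along the level lines of each $u_{\vartheta_i}$, so (A) holds. Integration over $v$ removes every term containing $\partial_v$ and leaves $\sigma_{\vartheta_j}r$. Thus (B) follows from (8).

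Expanding the product gives
$$\sum_j\|h_j\|_\infty\le(m+1)(2Lt)(2L^2)\,N\,(1+2AN/\gamma)^m=t\exp\{O(L^{3/2})\}.$$
All the $h_j$ vanish outside $\|e\|\le\ell+2$. On that disc,
$$f(e\pm\mu)\ge(2\pi)^{-1}\exp\{-(\ell+3)^2/2\}=t^{(1-\varepsilon')^2}\exp\{-O(L)\}.$$
Since $t=\exp(-L^2/2)$, condition (C) holds for small $t$. Now (6) applies, and eventually $\pi m\gamma\le\exp(-\sqrt L/2)$.

**(ii)** Take $R=L+2$ and an odd polynomial $p$ that attains $B_J(R)$. The summary has size $J+1\le m$, and
$$b-t\le\int_{\|e\|>R}\bar f\le4\exp\{-(L+1)^2/2\}=o(t).$$
As in the proof of Lemma 1,
$$\Big|g(F_\mu,\vartheta)-\int_{-R}^Rp\,q_\vartheta\Big|\le b-t. \tag{9}$$
Since $\Delta(\vartheta)\le\sqrt t=o(1/L)$, it follows from (7), (9) and Lemma 3 that
$$|g(F_\mu,\vartheta)|\ge\{1-o(1)\}\,\Delta(\vartheta)B(J/L)-o(t).$$
For $\Delta(\vartheta)\ge(1+\varepsilon)\Delta^*$, this eventually exceeds $b$. ∎

### Proof of Proposition 4

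Put $S=\max\{1,(tm^{\nu+1})^{-1/\nu}\}$, so that $\Delta^*=tS$. The constants $C$ below depend only on $\nu$ and on displayed orders of differentiation or decay. Both $\bar f(e)$ and $f(e\pm\mu)$ lie between constant multiples of $(1+\|e\|)^{-\nu-2}$.

**(i)** Let $\Theta=\{\vartheta:\Delta(\vartheta)\le ctS\}$. We have
$$q_\vartheta=-\sigma_\vartheta(f_1*\upsilon)',$$
where $\upsilon$ is the uniform distribution on $[-\Delta(\vartheta),\Delta(\vartheta)]$. If $S=1$, then $\|q_\vartheta\|_1\le ct\|f_1'\|_1\le t$ for small $c$, and no angle in $\Theta$ is excluded. Assume that $S>1$. Put $\gamma=\varepsilon/(\pi m)$ and take $\gamma$-separated angles $\vartheta_0,\dots,\vartheta_m$ in $\Theta$.

Fix a real, even Schwartz function $w$ whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Write $w_s(u)=w(u/s)/s$. For the scales $s\in\{S,S/2,S/4,\dots\}$, define
$$r_{j,s}=q_{\vartheta_j}*(w_s-w_{s/2}),\qquad h_j(u,v)=\sum_sr_{j,s}(u)\,w_{4s/\gamma}(v).$$
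Here $(u,v)$ are again orthonormal coordinates with $u=u_{\vartheta_j}$. The Fourier transform of $r_{j,s}$ is supported in $1/s\le|\xi|\le4/s$.

We first bound $r_{j,s}$. The Student law is a normal scale mixture, so $\hat f_1(\xi)=E\exp(-W\xi^2/2)$, where $1/W$ has moments of all orders. Hence, for all $l$ and $N$,
$$|\xi^l\hat f_1^{(l)}(\xi)|\le C\,E\exp(-W\xi^2/4)\le C(1+|\xi|)^{-N}.$$
Up to a factor of modulus one, $\hat q_\vartheta(\xi)=\sin(\sigma_\vartheta\xi)\hat f_1(\xi)$, and $|\sigma_\vartheta|\le1$. Therefore,
$$|\xi^l\hat q_\vartheta^{(l)}(\xi)|\le C\Delta(\vartheta)\,|\xi|\,(1+|\xi|)^{-N}.$$
Fourier inversion and integration by parts give, for every $N$,
$$|r_{j,s}(u)|\le C\,ctS\;s^{-2}\min(1,s^N)\,(1+|u|/s)^{-N}. \tag{10}$$
In particular, the series for $h_j$ converges in $L^1$.

The Fourier transform of each term of $h_j$ is supported in the cone $|\xi_2|\le\gamma|\xi_1|/2$ and vanishes near the origin. It is therefore zero on the line spanned by $a_{\vartheta_i}$ for $i\neq j$. The restriction to that line is the Fourier transform of the marginal in $u_{\vartheta_i}$, so (A) holds.

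The sum over $s$ telescopes, giving $q_{\vartheta_j}+M_{\vartheta_j}h_j=q_{\vartheta_j}*w_S$. The $L^1$ norm of this function is at most $\Delta(\vartheta_j)\|w'\|_1/S\le ct\|w'\|_1$. So (B) holds for small $c$.

For (C), take $N\ge\nu+4$ and use $(1+|u|/s)(1+\gamma|v|/s)\ge1+\gamma\|e\|/s$. By (10), the term of $h_j$ at scale $s$ is at most
$$C\,ctS\;\gamma s^{-3}\min(1,s^N)\,(1+|u_{\vartheta_j}|/s)^{-2}\,(1+\gamma\|e\|/s)^{-\nu-2}$$
in absolute value. Order the angles by their distance from the angle at which $u_\vartheta$ vanishes. Separation then gives
$$\sum_j(1+|u_{\vartheta_j}|/s)^{-2}\le2\sum_{l\ge0}\Big(1+\frac{2l\gamma\|e\|}{\pi s}\Big)^{-2}\le2+\frac{\pi s}{\gamma\|e\|}.$$
The left side is also at most $m+1\le\pi/\gamma$. With $K_s=(1+s)/\gamma$, it is thus at most $C\{1+K_s/(1+\|e\|)\}$.

Since $1+\|e\|\le K_s(1+\gamma\|e\|/s)$, we obtain
$$(1+\|e\|)^{\nu+2}\sum_j|h_j(e)|\le C\,ctS\,\gamma\sum_ss^{-3}\min(1,s^N)K_s^{\nu+2}\le C\,c\,tS^\nu\gamma^{-\nu-1}.$$
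The last step uses $\nu>1$, which makes the largest scale dominate the sum. Because $tS^\nu=m^{-\nu-1}$, the right side equals $Cc(\pi/\varepsilon)^{\nu+1}$. Hence (C) holds for small $c$, and (6) gives the claim.

**(ii)** Let $K$ be the largest odd integer with $4K-2\le m$, so that $K\ge m/9$. Put $R=KS$ and
$$p(u)=\frac uS\left[\frac{\sin\{K\arcsin(u/R)\}}{u/S}\right]^4 .$$
This is an odd polynomial of degree $4K-3$, so the summary has size $4K-2\le m$. The inequality $|\sin K\theta|\le\min(1,K|\sin\theta|)$ gives
$$|p(u)|\le\min\{|u|/S,(S/|u|)^3\}\le1\qquad\text{on }[-R,R].$$
In particular, $\int_{-R}^R|p|\le2S$. On any line, the integral of $\bar f$ over the part outside the disc of radius $R$ is at most $CR^{-\nu-1}$. Therefore,
$$b-t\le CSR^{-\nu-1}\le CS^{-\nu}m^{-\nu-1}\le Ct .$$

The product $p\,q_\vartheta$ has constant sign on $[-R,R]$. For $0\le u\le1$, we have $p(u)\ge(2/\pi)^4u/S$. We also have $|q_\vartheta(u)|\ge u\Delta(\vartheta)/C$ there, because the derivative of $f_1(u)$ with respect to $u^2$ is bounded away from zero on $|u|\le2$. Inequality (9), which holds for either error density, now gives
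$$|g(F_\mu,\vartheta)|\ge\frac{\Delta(\vartheta)}{CS}-Ct .$$
This exceeds $b$ once $\Delta(\vartheta)$ is a sufficiently large multiple of $tS$. ∎

## References

Anderson, T. W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. *Annals of Mathematical Statistics* 20.

Andrews, D. W. K. and Soares, G. (2007). Rank tests for instrumental variables regression with weak instruments. *Econometric Theory* 23.

Andrews, I., Stock, J. H. and Sun, L. (2019). Weak instruments in instrumental variables regression: theory and practice. *Annual Review of Economics* 11.

Boas, R. P. (1954). *Entire Functions*. Academic Press.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

Chernozhukov, V. and Hansen, C. (2008). Instrumental variable quantile regression: a robust inference approach. *Journal of Econometrics* 142.

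DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*; arXiv:1611.03473.

Ding, R. and Yap, L. (2026). IV inference robust to weak identification and treatment effect heterogeneity. arXiv:2612.42488.

Dufour, J.-M. and Taamouti, M. (2007). Further results on projection-based inference in IV regressions with weak, collinear or missing instruments. *Journal of Econometrics* 139.

Huber, P. J. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics* 35.

Imbens, G. W. and Rosenbaum, P. R. (2005). Robust, accurate confidence intervals with a weak instrument: quarter of birth and education. *Journal of the Royal Statistical Society A* 168.

Kaji, T. (2021). Theory of weak identification in semiparametric models. *Econometrica* 89.

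Kleibergen, F. (2002). Pivotal statistics for testing structural parameters in instrumental variables regression. *Econometrica* 70.

Klooster, J. and Zhelonkin, M. (2024a). Resistant inference in instrumental variable models. arXiv:2403.16844.

Klooster, J. and Zhelonkin, M. (2024b). Outlier robust inference in the instrumental variable model with applications to causal effects. *Journal of Applied Econometrics* 39.

Logan, B. F. (1975). The uncertainty principle in reconstructing functions from projections. *Duke Mathematical Journal* 42.

Logan, B. F. and Shepp, L. A. (1975). Optimal reconstruction of a function from its projections. *Duke Mathematical Journal* 42.

Louis, A. K. (1981). Ghosts in tomography: the null space of the Radon transform. *Mathematical Methods in the Applied Sciences* 3.

Lugosi, G. and Mendelson, S. (2021). Robust multivariate mean estimation: the optimality of trimmed mean. *Annals of Statistics* 49.

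Moreira, M. J. (2003). A conditional likelihood ratio test for structural models. *Econometrica* 71.

Pinkus, A. (2015). *Ridge Functions*. Cambridge University Press.

Sz.-Nagy, B. (1938). Über gewisse Extremalfragen bei transformierten trigonometrischen Entwicklungen. *Berichte der Sächsischen Akademie der Wissenschaften zu Leipzig* 90.

Vansteelandt, S. and Didelez, V. (2018). Improving the robustness and efficiency of covariate-adjusted linear instrumental variable estimators. *Scandinavian Journal of Statistics* 45.

Vestre, A. (2026). Inference on the TSLS estimand with weak instruments and treatment effect heterogeneity. arXiv:2606.07871.
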